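# How likely is a random design to reduce the variances of Ordinary Least Squares at every step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation more precise than all its predecessors improves a sample mean, but it can make an Ordinary Least Squares (OLS) estimator worse. A design for which this never happens has the Variance Reduction Property (VRP). We find how fast the probability $P_N$ that $N$ independent design points have the VRP for the slope of a straight line tends to zero. For a normal design, $-\log P_N\sim\frac32(2\pi)^{-1/3}N^{2/3}$. For tails of type $\exp(-ax^\alpha)$ there are three regimes: $-\log P_N$ has order $N^{\alpha/(1+\alpha)}$ if $\alpha>1$, has order $\sqrt{N\log N}$ if $\frac12<\alpha\le1$, and equals $N^{\alpha+o(1)}$ if $\alpha\le\frac12$. The constants in the first two regimes are obtained explicitly. For light-tailed designs the order becomes $N^{1/3}$ when the ratio of the error variances is bounded, and $N$ when the VRP is also required of the intercept.

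*AMS subject classification.* Primary 62J05; secondary 60F10, 60G50, 62K99.

## 1. Introduction

When uncorrelated measurements of one quantity arrive with non-increasing variances, each of them lowers the variance of the running average. Regression behaves differently. An OLS coefficient can lose precision when a further observation is included, even if it is the best observation so far. Meng and Xie (2014) discuss losses of this kind in a wider setting.

Kozek and Jersky (2014) introduced the VRP and gave a partial-sum criterion for it. For a straight line they proved it for increasing non-negative designs and for alternating two-point designs. They also reported that randomly generated designs readily supply both examples and counterexamples. This raises the question studied here: *what is the probability that a random design retains the VRP throughout the experiment?* Their theorem on increasing designs gives the lower bound $2/N!$ for the slope. We know of no other earlier estimate.

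The true probability is much larger, and it depends on the tails of the design distribution (Theorem 1). The reason is that each new point must avoid an interval adjacent to the current design mean. This interval is short if the first design point is suitably far away. Thus one rare event at the start makes the later steps cheaper, and the answer comes from balancing the two costs. We also find the order of the exponent for bounded variance ratios (Theorem 2) and for intercept and slope together (Theorem 3).

The reduction to partial sums is due to Kozek and Jersky. Balancing two costs to obtain a stretched exponential is familiar from Donsker and Varadhan (1975). The confinement of a random walk block by block is a standard device of small deviation theory, cf. Mogul'skii (1974).

Section 2 states the results. Section 3 constructs three families of designs with the VRP and proves the theorems. Section 4 gives examples, and Appendix A contains auxiliary results.

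## 2. Variance reduction in random designs

Consider the model
$$Y_j=\beta_1+\beta_2h_j+e_j,\qquad j=1,2,\ldots,$$
with centred uncorrelated errors of variances $\sigma_j^2$, and with $h_1\ne h_2$. Variances of estimators are always computed for a given design.

*Step $n$*, for $n\ge2$, is the passage from $n$ to $n+1$ observations. It is *reducing* for an OLS estimator if it does not increase the variance of that estimator for any $\sigma_1^2\ge\dots\ge\sigma_{n+1}^2>0$. For $\kappa>1$, it is *$\kappa$-reducing* if this holds whenever also $\sigma_1^2\le\kappa\sigma_{n+1}^2$. The design $h_1,\dots,h_N$ has the VRP if steps $2,\dots,N-1$ are reducing. Unless stated otherwise, these terms refer to the slope.

Let $\bar h_n$ be the mean of $h_1,\dots,h_n$, and for $m\le n$ put
$$A_{m,n}=\sum_{j=1}^m(h_j-\bar h_n),\qquad B_{m,n}=\sum_{j=1}^m(h_j-\bar h_n)^2,\qquad Q_n=B_{n,n}=nv_n .$$
The slope estimator gives $Y_j$ the weight $w_{j,n}=(h_j-\bar h_n)/Q_n$. At step $n$ we write
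$$x=h_{n+1}-\bar h_n,\qquad \rho=\frac{x^2}{(n+1)v_n},$$
so that $\bar h_{n+1}=\bar h_n+x/(n+1)$ and $Q_{n+1}=(1+\rho)Q_n$.

**Proposition 1.** *Let $G_{m,n}=(n+1)Q_{n+1}^2\sum_{j\le m}(w_{j,n}^2-w_{j,n+1}^2)$. Then*
$$G_{m,n}=2A_{m,n}x+\Big(\frac{2B_{m,n}}{v_n}-\frac m{n+1}\Big)x^2+\frac{B_{m,n}x^4}{(n+1)v_n^2}.\tag{1}$$
*Step $n$ is reducing if and only if $G_{m,n}\ge0$ for all $m\le n$. It is $\kappa$-reducing if and only if*
$$(\kappa-1)G_{m,n}+n(1+\rho)x^2\ge0\quad\text{for all }m\le n.\tag{2}$$

**Corollary 1.**

*(a) Step $n$ is not reducing if $x$ lies strictly between $0$ and $-v_n/(h_1-\bar h_n)$.*

*(b) Let $c_\kappa=2(\kappa-1)/(3\kappa-1)$. Step $n$ is not $\kappa$-reducing if, for some $m\le n$,*
$$xA_{m,n}<0\quad\text{and}\quad |x|<\min\{c_\kappa|A_{m,n}|/n,\ \sqrt{v_n}\}.$$

From now on we make the following assumption.

**(A)** The $h_j$ are independent with a common density $f$, mean $\mu$ and variance $\nu^2<\infty$. The density is continuous and positive at $\mu$.

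Put $Z_j=(h_j-\mu)/\nu$ and $f_0=\nu f(\mu)$. Let $q_n$ be the probability, given $h_1,\dots,h_n$, that step $n$ is not reducing. The next result shows that the early design points are never forgotten.

**Proposition 2.** *Let $a_m=\sum_{j\le m}Z_j\big/\sum_{j\le m}Z_j^2$. Almost surely, both $q_n$ and the proportion of non-reducing steps converge to the mass which the law of $Z_1$ gives to the random interval $(-\sup_m a_m,\,-\inf_m a_m)$. This mass is positive.*

These three statements are proved in Appendix A. Let $E_N$ be the event that $h_1,\dots,h_N$ has the VRP, and let $P_N=P(E_N)$. Proposition 2 implies $P_N\to0$. Our main result gives the rate.

**Theorem 1.** *Suppose that, for some $a,\alpha>0$,*
$$-\log P(Z_1>t)\sim-\log P(|Z_1|>t)\sim at^\alpha\qquad(t\to\infty).\tag{3}$$

*(i) If $\alpha>1$, then*
$$-\log P_N\sim(1+\alpha)\,a^{1/(1+\alpha)}\Big(\frac{f_0N}{\alpha}\Big)^{\alpha/(1+\alpha)}.$$

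*(ii) If $\frac12<\alpha\le1$, then*
$$-\log P_N\sim f_0\sqrt{2N\log N}.$$

*(iii) If $\alpha\le\frac12$, then $-\log P_N=N^{\alpha+o(1)}$.*

In case (ii) the answer involves neither $a$ nor $\alpha$. In case (iii) we determine only the power of $N$.

If all error variances are equal, no step increases the variance. Any fixed allowance for heteroscedasticity changes this. We write $\asymp$ when the ratio of two sequences lies between positive constants for large $N$.

**Theorem 2.** *Suppose that $Ee^{b|h_1|}<\infty$ for some $b>0$, and let $\kappa>1$. The probability $P_N^\kappa$ that steps $2,\dots,N-1$ are $\kappa$-reducing satisfies $-\log P_N^\kappa\asymp N^{1/3}$.*

Finally, a distant first point cannot protect both coefficients at once.

**Theorem 3.** *Suppose that $Ee^{b|h_1|}<\infty$ for some $b>0$. The probability $P_N^{\rm both}$ of the VRP for both intercept and slope satisfies $-\log P_N^{\rm both}\asymp N$. If $h_1$ is bounded, then also $-\log P_N\asymp N$.*

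## 3. Forbidden intervals and designs which avoid them

An affine change of the design multiplies the slope estimator by a constant. We therefore take $\mu=0$ and $\nu=1$, so that $f(0)=f_0$. The intercept then becomes the value of the line at a fixed point $\tau$. We abbreviate $A=A_{m,n}$, $B=B_{m,n}$ and $v=v_n$. The letters $c,C$ denote positive constants independent of $N$.

### 3.1 The probability of a failing step

Fix $\eta\in(0,\frac1{10})$ so small that $f_\eta=\inf_{|t|\le3\eta}f(t)>0$. By Corollary 1(a), whenever $|\bar h_n|\le2\eta$,
$$q_n\ge f_\eta\min\Big\{\eta,\frac{v_n}{|h_1-\bar h_n|}\Big\}.\tag{4}$$
Let $q_n^\kappa$ be the conditional probability that step $n$ is not $\kappa$-reducing. If also $v_n\ge\frac12$, Corollary 1(b) gives
$$q_n\ge q_n^\kappa\ge f_\eta\min\Big\{\eta,\frac{c_\kappa}{n}\max_{m\le n}|A_{m,n}|\Big\}.\tag{5}$$
Let $\Omega$ be the event that $|\bar h_n|\le\eta$ and $v_n\ge\frac12$ for all $n\in[N/2,N]$. By Lemma 3 of the Appendix, for large $N$,
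$$P(\Omega^c)\le\exp(-cN^{\bar\alpha}),\tag{6}$$
where $\bar\alpha=\min(\alpha,1)$ in Theorem 1 and $\bar\alpha=1$ in Theorems 2 and 3.

### 3.2 Designs with a distant first point

**Proposition 3.** *Let $Eh_1^4<\infty$. For every small $\varepsilon>0$ there are $C_\varepsilon$ and $\ell_\varepsilon$ such that, for $\ell_\varepsilon\le\ell\le N$,*
$$-\log P(E_N\mid h_1=\ell)\le(1+O(\varepsilon))f_0\Big(\frac N\ell+\ell\log\frac N\ell\Big)+C_\varepsilon\ell .$$

**Proof.** Constants in $O(\cdot)$ are absolute. Choose $K$ large in terms of $\varepsilon$ and $f$, and then take $\ell$ large in terms of $K$. Put $n_0=\lceil K\ell\rceil$ and $\omega=\varepsilon/(2K)$.

*The first $n_0$ points.* We require
$$-\frac{\omega j}{n_0}\le h_j\le-\frac{3\omega j}{4n_0},\qquad 2\le j\le n_0.\tag{7}$$
Since $f\ge f_0/2$ on $[-\omega,0]$, this event has probability at least
$$\prod_{j=2}^{n_0}\frac{f_0\omega j}{8n_0}\ge\Big(\frac{f_0\omega}{8e}\Big)^{n_0}\ge e^{-C_\varepsilon\ell}.$$
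Under (7), for $2\le n<n_0$,
$$\bar h_n-\frac{v_n}{\ell-\bar h_n}=\frac{\sum_{j=2}^n(\ell-h_j)h_j}{\sum_{j=2}^n(\ell-h_j)}\ge-\Big(1+\frac\omega\ell\Big)\frac{\omega(n+2)}{2n_0}\ge h_{n+1}.$$
The last inequality uses $(n+2)/2\le\frac23(n+1)$. Hence $x\le-v_n/(\ell-\bar h_n)<0$, and formula (15) of the Appendix gives $0<w_{1,n+1}\le w_{1,n}$.

For $2\le j\le n$ we have $h_j<0\le\bar h_{n+1}\le\bar h_n$, because $\omega n_0\le\varepsilon\ell$. Also $Q_{n+1}\ge Q_n$. So none of the first $n$ weights increases in absolute value, and step $n$ is reducing.

*A sufficient condition for the later steps.* Put
$$S_m=\sum_{j=2}^mh_j,\qquad U_m=\sum_{j=2}^mh_j^2,\qquad D_m=\ell^2+m,\qquad g_n=\frac1\ell+\frac\ell n,$$
and suppose that
$$|S_m|\le3\varepsilon D_m/\ell,\qquad|U_m-m|\le3\varepsilon D_m\qquad(m\le N).\tag{8}$$
Let $n\ge n_0$ and $m\le n$. Then $mg_n\le D_m/\ell$ and $g_n/\ell\le\varepsilon$, so (8) yields
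$$\begin{aligned}
\bar h_n&=\ell/n+O(\varepsilon g_n),\\
A&=\ell+S_m-m\bar h_n=\ell(1-m/n)+O(\varepsilon D_m/\ell),\\
B&=\ell^2+U_m-2\bar h_n(\ell+S_m)+m\bar h_n^2=(1+O(\varepsilon))D_m .
\end{aligned}$$
Taking $m=n$ gives $v=(1+O(\varepsilon))\ell g_n$. Consequently
$$\frac vB=O(\varepsilon),\qquad \frac{vA}B=g_n\Big[\frac{\ell^2}{D_m}\Big(1-\frac mn\Big)+O(\varepsilon)\Big].$$
The first term in the bracket lies in $[0,1]$. By (1),
$$G_{m,n}\ge\frac{2B}v\,x\Big[\frac{vA}B+\Big(1-\frac v{2B}\Big)x\Big].$$
For a suitable absolute constant $C_1$, this is non-negative for all $m\le n$ if $x\ge C_1\varepsilon g_n$ or $x\le-(1+C_1\varepsilon)g_n$. Thus, for an absolute constant $C_0$, step $n$ is reducing provided that
$$h_{n+1}\notin J_n=\Big[-\frac1\ell-C_0\varepsilon g_n,\ \frac\ell n+C_0\varepsilon g_n\Big].\tag{9}$$

*The probability of (9).* We have $J_n\subset[-2g_n,2g_n]$ and $g_n\le2/K$. By the choice of $K$,
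$$P(h_{n+1}\in J_n)\le(1+O(\varepsilon))f_0g_n\le\varepsilon.$$
Summing $g_n$, we see that (9) holds for all $n_0\le n<N$ with probability at least
$$\exp\{-(1+O(\varepsilon))f_0(N/\ell+\ell\log(N/\ell))\}.$$

*The probability of (8).* It remains to bound below, by a positive constant, the probability of (8) given (7) and (9). Under this conditioning the points remain independent. For $n\ge n_0$ the conditional moments satisfy
$$|Eh_{n+1}|\le C_fg_n^2,\qquad|Eh_{n+1}^2-1|\le C_fg_n,\qquad Eh_{n+1}^4\le C_f,$$
where $C_f$ depends only on $f$. In particular the variances lie in $[\frac12,2]$. We may continue the sequence beyond $N$ by the same rule.

The indices $j\le n_0$ contribute at most $\varepsilon\ell$ to $|S_m|$ and at most $n_0\le\varepsilon\ell^2$ to $|U_m-m|$. The expectations of the later terms contribute at most
$$C_f(2m/\ell^2+4\ell/K)\le\varepsilon D_m/\ell\qquad\text{and}\qquad 2C_fm/K\le\varepsilon D_m,$$
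respectively. Let $M_m$ and $M_m'$ be the centred sums of $h_j$ and of $h_j^2$ over $n_0<j\le m$. Then (8) follows if $|M_m|\le\varepsilon D_m/\ell$ and $|M'_m|\le\varepsilon D_m$ for all $m$.

By the Hájek–Rényi inequality (14), the condition on $M'$ fails with probability at most $C_f/(\varepsilon\ell)^2$.

For $M$, take $k=\lceil4\ell^2/\varepsilon^2\rceil$. By Lemma 4, we have $|M_m|\le\varepsilon\ell$ for all $m\le n_0+k$ with probability at least some $p>0$ independent of $\ell$. Independently of this event, (14) shows that $|M_m-M_{n_0+k}|\le\varepsilon m/\ell$ for all later $m$ with probability at least
$$1-\sum_{m>k}\frac{2\ell^2}{\varepsilon^2m^2}\ge\frac12 .$$
Hence (8) has conditional probability at least $p/2-C_f/(\varepsilon\ell)^2\ge p/4$. $\diamondsuit$

### 3.3 Designs with a sequence of outliers

With very heavy tails it is cheaper to keep the design mean away from the bulk of the points.

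**Proposition 4.** *Under (3), $-\log P_N\le N^{\alpha+o(1)}$.*

**Proof.** Fix $\gamma>1$ and put $\vartheta=\max_{0\le u\le1}u^{1-1/\gamma}(1-u)<1$. Choose $r\in(1,1/\vartheta)$, put $s=r^\gamma$, and take $\delta>0$ small in terms of $r$ and $\gamma$.

Let $t_i=\lceil t_0r^i\rceil$. Here the integer $t_0\ge1/\delta$ is so large that the $t_i$ are distinct and, for every $m$, at most $\delta m$ of them lie in $[1,m]$. With $b=(\log N)^{2/\alpha}$, we require that

- $b^2s^i\le h_{t_i}\le(1+\delta)b^2s^i$ whenever $t_i\le N$ (the *outliers*);
- $|h_j|\le b$ for all other $j\le N$, and $h_1<\dots<h_{t_0-1}$.

By (3), the condition on $h_{t_i}$ has probability at least $\exp(-2a(b^2s^i)^\alpha)$ for large $N$. The second requirement has probability $(1-o(1))/(t_0-1)!$. So the whole event has probability at least $\exp(-Cb^{2\alpha}N^{\alpha\gamma})$. Since $\gamma>1$ is arbitrary, it suffices to show that this event implies $E_N$ for large $N$.

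The first $t_0$ points increase. After a shift making them non-negative, Theorem 3 of Kozek and Jersky (2014), which gives the VRP for increasing non-negative designs, covers the steps $n<t_0$.

Now let $t_i\le n<t_{i+1}$. In this proof, $T_m$ and $U_m$ denote the sum and the sum of squares of the outliers among the first $m$ points. Uniformly in $m\ge t_0$ we have $mb=o(T_m)$ as $N\to\infty$. Therefore $\bar h_n\sim T_n/n$ and $b=o(\bar h_n)$, and
$$nv\le U_n,\qquad B\ge(1-2\delta)m\bar h_n^2,\qquad B\ge U_m-\frac{2T_m^2}m\ge(1-2\delta)U_m.\tag{10}$$
The second bound counts only the non-outliers. The third uses $B\ge B_{m,m}$ and the Cauchy–Schwarz bound $T_m^2\le\delta mU_m$.

*The new point is an outlier.* Then $x\ge(s-2\delta)b^2s^i$. By (10),
$$v\sqrt{m/B}\le(1+O(\delta))U_n/T_n\le(1+O(\delta))b^2s^i\le x .$$
The triangle inequality now gives
$$B_{m,n+1}^{1/2}\le B^{1/2}+\frac{\sqrt m\,x}{n+1}\le(1+\rho)B^{1/2},$$
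which is equivalent to $G_{m,n}\ge0$.

*The new point is not an outlier.* Then $x\sim-T_n/n$, and (1) and (10) give
$$\frac{G_{m,n}}{2|x|T_n}\ge\frac1{T_n}\Big(-A+\frac{|x|B}v-\frac{m|x|}{2(n+1)}\Big)\ge(1-3\delta)\Big(\frac mn+\frac{U_m}{U_n}\Big)-\frac{T_m}{T_n}.\tag{11}$$
This is positive if $m<t_0$. If $t_j\le m<t_{j+1}$, put $u=(s^{j+1}-1)/(s^{i+1}-1)\le s^{j-i}$. Then
$$\frac{T_m}{T_n}\le(1+\delta)u,\qquad \frac{U_m}{U_n}\ge\frac{s^{2j+2}-1}{(1+\delta)^2(s^{2i+2}-1)}\ge(1-2\delta)u^2,\qquad\frac mn\ge r^{j-i-1}\ge\frac{u^{1/\gamma}}r .$$
So the right side of (11) is at least $u^{1/\gamma}(1/r-\vartheta-9\delta)>0$. $\diamondsuit$

### 3.4 A stable alternating design

**Lemma 1.** *Let $(d_1,d_2,\ldots)=(2,-1,1,-1,1,\ldots)$. There is $\delta\in(0,1)$ with the following property. If $|h_j-d_j|\le\delta$ for all $j$ and $|u|\le\delta$, then every step is reducing for the OLS estimator of $\beta_2+u\beta_1$.*

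**Proof.** First take $h_j=d_j$ and $u=0$. Then $m\bar h_m$ equals $2$ for odd $m$ and $1$ for even $m$, and $v_m=1+3/m-\bar h_m^2$. Hence $1\le v_m\le\frac94$ for $m\ge2$, and $B/m\ge1$ for all $m\le n$.

*The case of even $n$.* Here $x\ge\frac12$ and $A\ge0$, so (1) gives $G_{m,n}/m\ge\frac14(\frac89-\frac13)$.

*The case of odd $n$.* Here $x=-(1+2/n)$ and $v\le|x|+\frac1{16}\le\frac{17}{16}|x|$. Therefore
$$\frac{G_{m,n}}m\ge2|x|\Big(\frac{16}{17}\,\frac Bm-\frac Am-\frac5{24}\Big).$$
For $m\ge2$ we have $A/m\le\frac23$. For $m=1$ we have $B=A^2$ and $A\ge\frac43$. Either way the bracket exceeds $\frac1{20}$.

Thus $G_{m,n}/m\ge\frac1{10}$ for all $m\le n$.

For a general design and general $u$, the weight of $Y_j$ is $[(1-u\bar h_n)(h_j-\bar h_n)+uv_n]/Q_n$. Put
$$\Phi(y,v)=\frac1m\sum_{j\le m}[(1-uy)(h_j-y)+uv]^2,\qquad\zeta=\frac1{n+1}.$$
The analogue of $G_{m,n}/m$ for these weights is
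$$\zeta^{-1}\Big[(1+\zeta x^2/v)^2\,\Phi(\bar h_n,v)-\Phi\big(\bar h_n+\zeta x,\ (1-\zeta)(v+\zeta x^2)\big)\Big].$$
The bracket vanishes at $\zeta=0$. So this expression is one fixed polynomial in $\zeta,u,x,\bar h_m,v_m,\bar h_n,v,1/v$. These arguments are bounded, and the perturbation changes them by $O(\delta)$ uniformly in $m$ and $n$. For small $\delta$ the expression remains positive.

The sum of squares of all the weights never increases at a step, by the Gauss–Markov theorem. Summation by parts, as in Proposition 1, completes the proof. $\diamondsuit$

### 3.5 Proofs of Theorems 1–3

**Proof of Theorem 1.** *Lower bounds on $P_N$.* Case (iii) is Proposition 4. In the other cases, (3) gives
$$P(L\le h_1\le(1+\varepsilon)L)=\exp(-(a+o(1))L^\alpha)\qquad(L\to\infty).$$
Combine this with Proposition 3, taking $L=(f_0N/(a\alpha))^{1/(1+\alpha)}$ in case (i) and $L=\sqrt{2N/\log N}$ in case (ii). The leading terms are $aL^\alpha+f_0N/L$ in case (i), and $f_0(N/L+L\log(N/L))$ in case (ii). Letting $\varepsilon\to0$ gives the stated constants.

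*Upper bound in case (iii).* On $\Omega$, for $n\in[N/2,N]$,
$$v_n\ge\max\{\tfrac12,(h_1-\bar h_n)^2/n\}\ge|h_1-\bar h_n|/\sqrt{2n}.$$
Hence (4) gives $\sum_{n<N}q_n\ge c\sqrt N$. By Lemma 2 and (6), $P_N\le e^{-c\sqrt N}+e^{-cN^\alpha}$.

*Upper bound in cases (i) and (ii).* Let $R_N$ be the asserted equivalent of $-\log P_N$, and let $n_1=\lceil R_N\log N\rceil=o(N)$. Call an event *negligible* if, for every $C$, its probability is eventually less than $e^{-CR_N}$. Since $R_N=o(N^{\bar\alpha})$, the event $\Omega^c$ is negligible. By Lemmas 2 and 3, so are the events
$$E_N\cap\Big\{\sum_{n<N}q_n\ge cn_1\Big\}\qquad\text{and}\qquad\bigcup_{n\ge n_1}\Big\{\sum_{j=2}^nh_j^2<(1-\eta)n\Big\}.$$

Suppose that $\Omega$ occurs and that $|\bar h_m|>2\eta$ for some $m\in[n_1,N/2]$. Then $|A_{m,n}|=m|\bar h_m-\bar h_n|\ge\eta n_1$ for all $n\in[N/2,N]$. So (5), with $\kappa=2$, gives $\sum q_n\ge cn_1$.

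Write $\ell=|h_1|$. It follows that, outside a negligible part of $E_N$,
$$|\bar h_n|\le2\eta,\qquad v_n\ge1-2\eta+\ell^2/n\qquad(n_1\le n\le N).$$
By (4), for these $n$,
$$q_n\ge f_\eta\min\Big\{\eta,\frac{1-2\eta+\ell^2/n}{\ell+2\eta}\Big\}.\tag{12}$$
If $\ell\le2/\eta$ or $\ell\ge\eta n_1/2$, then (12) again gives $\sum q_n\ge cn_1$, so these cases are negligible too. For the remaining $\ell$ we have $1/\ell+\ell/n\le\eta$, and (12) implies
$$\sum_{n<N}q_n\ge\lambda(\ell):=(1-3\eta)f_\eta\Big(\frac{N-n_1}\ell+\ell\log\frac N{n_1}\Big).\tag{13}$$
By Lemma 2, $P_N$ is at most $Ee^{-\lambda(|h_1|)}$ plus the probability of a negligible event.

In case (ii), $\log(N/n_1)\sim\frac12\log N$. Therefore
$$\min_\ell\lambda(\ell)\sim(1-3\eta)f_\eta\sqrt{2N\log N}.$$

In case (i), let $0<a'<a$ and $F=(1-3\eta)f_\eta(N-n_1)$. Then
$$Ee^{-\lambda(|h_1|)}\le Ee^{a'|h_1|^\alpha}\cdot\exp\Big\{-\min_{\ell>0}\big(a'\ell^\alpha+F/\ell\big)\Big\}.$$
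The expectation on the right is finite by (3). The minimum equals $(1+\alpha)(a')^{1/(1+\alpha)}(F/\alpha)^{\alpha/(1+\alpha)}$.

Letting $\eta\to0$ and $a'\to a$ completes the proof. $\diamondsuit$

**Proof of Theorem 2.** *Upper bound.* Let $k=\lfloor N^{2/3}\rfloor$ and $A_{0,n}=0$. For $m=0,2k,4k,\ldots$ with $m+2k\le N/2$, consider
$$A_{m+2k,n}-2A_{m+k,n}+A_{m,n}=\sum_{j=m+k+1}^{m+2k}h_j-\sum_{j=m+1}^{m+k}h_j .$$
These variables do not depend on $n\ge N/2$, and they are mutually independent. By the central limit theorem, each exceeds $\sqrt k$ in absolute value with probability at least $0.4$ for large $N$.

So, outside an event of probability $e^{-cN^{1/3}}$, we have $\max_m|A_{m,n}|\ge\sqrt k/4$ for all $n\ge N/2$. On $\Omega$, (5) then gives $\sum q_n^\kappa\ge cN^{1/3}$. Now apply Lemma 2 and (6).

*Lower bound.* Let $T_m=m\bar h_m$. If $|T_m|\le5m^{1/3}$ for all $m\le n$, then $|A|\le10n^{1/3}$ and $|\bar h_n|\le5n^{-2/3}$. Since $G_{m,n}\ge2Ax-x^2$, condition (2) then holds whenever
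$$n\ge2\kappa\qquad\text{and}\qquad|h_{n+1}|\ge45\kappa n^{-2/3}.$$

Fix a large $i_0$. Apply Lemma 1 to a scaled copy of $(d_j)$ close to $0$. This shows that, with positive probability, the first $i_0^3$ points have the VRP and satisfy $|T_m|\le1$ for $m\le i_0^3$.

For $i\ge i_0$ consider the block $i^3<m\le(i+1)^3$, of length $k_i=3i^2+3i+1\le4i^2$. The probability that all its points avoid $[-45\kappa/i^2,45\kappa/i^2]$ is bounded below uniformly in $i$. Conditioning on this event gives each point a mean $O(i^{-4})$. The total drift in the block is therefore at most $1\le\sqrt{k_{i+1}}-\sqrt{k_i}$.

Suppose that $|T_{i^3}|\le\sqrt{k_i}$. By Lemma 4, with conditional probability bounded below,
$$|T_m|\le2\sqrt{k_i}+1\le5m^{1/3}\ \text{ throughout the block},\qquad|T_{(i+1)^3}|\le\sqrt{k_{i+1}} .$$
Each block thus costs a constant factor, and at most $N^{1/3}$ blocks are needed. $\diamondsuit$

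**Proof of Theorem 3.** *Upper bounds.* If $h_1$ is bounded, (4) gives $q_n\ge c$ on $\Omega$ for $n\in[N/2,N]$. Lemma 2 and (6) yield $P_N\le e^{-cN}$.

For the joint property put
$$H(s,t)=\frac1n\Big(1+\frac{(s-\bar h_n)(t-\bar h_n)}{v_n}\Big).$$
The estimator of the line at $\tau$ gives $Y_1$ the weight $H(\tau,h_1)$. By the updating formula of Plackett (1950), adding $h_{n+1}=t$ changes this weight to
$$H(\tau,h_1)-\frac{H(\tau,t)H(t,h_1)}{1+H(t,t)} .$$
If the absolute value of the weight increases, the step is not reducing, as one sees by taking $\sigma_1^2$ large.

Choose $\eta$ with $4\eta(|\tau|+\eta)<1$, and work on $\Omega$ with $n\in[N/2,N]$. Then $H(\tau,t)>0$ for $|t-\bar h_n|\le2\eta$. The function $H(t,h_1)$ changes sign at $t_*=\bar h_n-v_n/(h_1-\bar h_n)$.

If $|t_*-\bar h_n|\ge\eta$, then (4) gives $q_n\ge\eta f_\eta$. Otherwise the weight increases in absolute value throughout at least one of the intervals $(t_*-\eta,t_*)$ and $(t_*,t_*+\eta)$, both of which lie in $[-3\eta,3\eta]$. In either case the joint property fails at step $n$ with conditional probability at least $\eta f_\eta$. Lemma 2 and (6) give $P_N^{\rm both}\le e^{-cN}$.

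*Lower bound.* Return to the original scale, and take $\delta$ from Lemma 1. Choose $z\neq0$ near $\mu$ and $0<\omega\le\delta|z|$ so that $f$ is bounded below by a positive constant on $[z-3\omega,z+3\omega]$.

In the coordinate $h'=(h-z)/\omega$, with coefficients $\beta_1',\beta_2'$, the original intercept is a multiple of $\beta_2'-(\omega/z)\beta_1'$. By Lemma 1, both coefficients have the VRP if $|h_j'-d_j|\le\delta$ for all $j\le N$. Hence $P_N\ge P_N^{\rm both}\ge e^{-CN}$. $\diamondsuit$

## 4. Examples and counterexamples

**Example 1.** For any normal design, $\alpha=2$, $a=\frac12$ and $f_0=(2\pi)^{-1/2}$. Thus
$$-\log P_N\sim\tfrac32(2\pi)^{-1/3}N^{2/3}\approx0.813\,N^{2/3}.$$
This rate is attained by designs whose first point lies about $(N/\sqrt{2\pi})^{1/3}$ standard deviations from the mean.

**Example 2.** For an exponential design, $-\log P_N\sim e^{-1}\sqrt{2N\log N}$. For a Laplace design, $-\log P_N\sim\sqrt{N\log N}$. For a uniform design, $-\log P_N\asymp N$.

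**Example 3.** For the points $0.7,\,1.6,\,1.62$, Corollary 1(a) forbids approximately the interval $(1.307,\,1.610)$. It contains the point $1.45$ added in Example 3 of Kozek and Jersky (2014), where the VRP fails.

**Example 4.** Some assumption of mass near the mean is needed. Let the design take only two values, with $h_1\ne h_2$. Each OLS coefficient is then a fixed linear combination of two uncorrelated sample means. Every step is reducing, so the probability of the VRP does not tend to zero.

## Appendix A. Auxiliary results

We use the inequality of Hájek and Rényi (1955). For independent centred $X_j$ and $0<b_1\le b_2\le\cdots$,
$$P\big(|X_1+\dots+X_m|\ge b_m\text{ for some }m\big)\le\sum_j\operatorname{var}(X_j)/b_j^2.\tag{14}$$

**Proof of Proposition 1.** We have $\sum_{j\le m}w_{j,n}^2=B_{m,n}/Q_n^2$ and
$$B_{m,n+1}=B_{m,n}-\frac{2A_{m,n}x}{n+1}+\frac{mx^2}{(n+1)^2}.$$
Substituting into $G_{m,n}=(n+1)[(1+\rho)^2B_{m,n}-B_{m,n+1}]$ gives (1).

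By summation by parts, the decrease in variance at step $n$, multiplied by $(n+1)Q_{n+1}^2$, equals
$$\sum_{m=1}^n(\sigma_m^2-\sigma_{m+1}^2)G_{m,n}+\sigma_{n+1}^2\,n(1+\rho)x^2 .$$
The differences $\sigma_m^2-\sigma_{m+1}^2$ are arbitrary non-negative numbers. In the $\kappa$-reducing case their sum is at most $(\kappa-1)\sigma_{n+1}^2$. Both criteria follow. $\diamondsuit$

**Proof of Corollary 1.** Part (a) follows from
$$\frac{w_{1,n+1}}{w_{1,n}}=\frac{n+1-x/(h_1-\bar h_n)}{n+1+x^2/v_n},\tag{15}$$
since this ratio exceeds $1$ on the stated interval.

For (b), use $B_{m,n}\le nv_n$ and $x^2\le v_n$. These give $\rho\le1$ and $G_{m,n}\le-2|A_{m,n}x|+3nx^2$. So (2) fails. $\diamondsuit$

**Proof of Proposition 2.** Take $\mu=0$ and $\nu=1$. Almost surely $\bar h_n\to0$, $v_n\to1$, $a_m\to0$ and $\inf_m m^{-1}\sum_{j\le m}h_j^2>0$. Hence, for each fixed value $t$ of the new point, (1) gives
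$$\min_{m\le n}\frac{G_{m,n}}{2B_{m,n}}\longrightarrow\inf_m\,t(a_m+t).$$
The limit is negative for non-zero $t$ in the stated interval, and positive outside its closure. Dominated convergence gives the limit of $q_n$.

The interval is non-degenerate because $a_1\ne0$, and its closure contains $0$. By (A) it has positive mass. The claim about proportions follows from the strong law for bounded martingale differences. $\diamondsuit$

**Lemma 2.** *For every measurable function $\lambda$,*
$$P\Big(E_N\cap\Big\{\sum_{n=2}^{N-1}q_n\ge\lambda(h_1)\Big\}\Big)\le Ee^{-\lambda(h_1)}.$$
*The same holds for the $\kappa$-reducing and joint properties, with their own conditional failure probabilities.*

**Proof.** Since $e^q(1-q)\le1$, the sequence $W_n=\mathbf 1_{E_n}\exp(\sum_{j=2}^{n-1}q_j)$ is a supermartingale with $W_2=1$. Apply Markov's inequality conditionally on $h_1$. $\diamondsuit$

The last two lemmas are standard, and we include short proofs.

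**Lemma 3.** *Let $\mu=0$, $\nu=1$ and $\eta>0$. For large $n$,*
$$P\Big(\sum_{j=2}^nh_j^2<(1-\eta)n\Big)\le e^{-cn}.$$
*If $Ee^{b|h_1|^\theta}<\infty$ for some $b>0$ and $\theta\in(0,1]$, then also $P(|\bar h_n|>\eta)\le e^{-cn^\theta}$ for large $n$.*

**Proof.** The first claim is Chernoff's bound for the lower tail of a sum of non-negative variables.

For the second, put $C=Eh_1^2e^{b|h_1|^\theta/2}$ and $\lambda=b'n^{\theta-1}$, where $b'=\min\{b/2,\eta/(2C)\}$. The inequality $e^y\le1+y+y^2e^{\max(y,0)}$ gives $E(e^{\lambda h_1};h_1\le n)\le1+C\lambda^2$. Hence
$$P(\bar h_n>\eta)\le nP(h_1>n)+e^{-n\lambda\eta/2}.$$
The lower tail is treated in the same way. $\diamondsuit$

**Lemma 4.** *For all $\delta,C>0$ there are $p>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $M_j$ be the partial sums of $k$ independent centred variables with variances in $[\frac12,2]$ and fourth moments at most $C$. If $|z|\le\delta\sqrt k$, then*
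$$P\Big(\max_{j\le k}|z+M_j|\le2\delta\sqrt k,\ \ |z+M_k|\le\delta\sqrt k\Big)\ge p.$$

**Proof.** Otherwise there is a sequence of such arrays with $k\to\infty$ and probabilities tending to zero. Along a subsequence, $z/\sqrt k\to z_0$ and $\operatorname{var}(M_k)/k\to s^2>0$.

The fourth moment bound implies Lindeberg's condition. By the invariance principle for triangular arrays (Prokhorov, 1956), the normalized partial sums, with time measured by variance, converge to a Brownian motion $W$ on $[0,1]$. The lower limit of the probabilities is therefore at least
$$P\Big(\sup_{t\le1}|z_0+sW_t|<2\delta,\ |z_0+sW_1|<\delta\Big)>0,$$
a contradiction. $\diamondsuit$
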